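\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,enumerate,parskip}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Exp}{\mathop{\mathbb{E}}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\Stab}{\mathsf{Stab}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\op}[2]{|#1\rangle\langle #2|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\title{A short proof of tomography for states with low stabilizer rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dutt showed that an $n$-qubit state of stabilizer rank $k$ can be learned to infidelity $\varepsilon$ in time $\poly(n,2^k,1/\varepsilon)$. The known proofs bound the stabilizer extent and then call a learning algorithm whose analysis spans three long papers and turns the entropic proof of the polynomial Freiman--Ruzsa (PFR) theorem into an algorithm. This note gives a complete proof, learning algorithm included, in a few pages. It uses only the statement of PFR, and only once. The new ingredient is a counting lemma on two operations: intersecting a set with a translate, and passing to its popular sums.
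\end{abstract}

\section{Introduction}\label{sec:intro}
A stabilizer state can be learned from copies in polynomial time~\cite{Mon17}, and one would like to do the same for short superpositions
\[
\ket{\psi}=\sum_{i=1}^k c_i\ket{\phi_i},\qquad c_i\in\mathbb{C},\quad \ket{\phi_i}\in\Stab .
\]
Here $\Stab$ is the set of stabilizer states on $n$ qubits, and the least possible $k$ is the stabilizer rank of $\ket\psi$. Dutt~\cite{Dut26} obtained a running time singly exponential in $k$ by bounding the stabilizer extent of such states. Sinha and Lovitz~\cite{SL26} independently gave a shorter proof of that bound, and also a stronger bound.

Both papers then quote a tomography theorem for states of bounded extent, which is where nearly all the work lies. That theorem combines a boosting framework~\cite{AD26b}, a reduction from finding a correlated stabilizer state to an algorithmic PFR theorem~\cite{AD26a}, and the algorithmic PFR theorem itself~\cite{ADGG26}. The last of these follows the proof of Gowers, Green, Manners and Tao~\cite{GGMT25} from the inside. It implements their five operations on pairs of random variables and regularizes the distributions after each one. Is there a direct route to the tomography result? This note gives one.

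\begin{theorem}[Main theorem of \cite{Dut26}]\label{thm:main}
Let $k\in\mathbb{N}$ and $\varepsilon,\delta\in(0,1)$. Given copies of an $n$-qubit state $\ket\psi$ of stabilizer rank at most $k$, one can find, with probability at least $1-\delta$, a state $\ket\phi$ with
\[
|\ip{\psi}{\phi}|^2\ge 1-\varepsilon,
\]
written as a linear combination of $\poly(2^k/\varepsilon)$ stabilizer states. The time and the number of copies are $\poly(n,2^k,1/\varepsilon,\log(1/\delta))$.
\end{theorem}

We deduce it from two known statements, both proved in full below. The first bounds the stabilizer extent $\xi$, the least $\ell_1$ norm of the coefficients in a stabilizer decomposition.

\begin{theorem}[\cite{Dut26,SL26}]\label{thm:extent}
Every vector $v$ of stabilizer rank at most $k$ has $\xi(v)\le(2^k-1)\|v\|$.
\end{theorem}

\begin{theorem}[\cite{AD26a,ADGG26}]\label{thm:weak}
There is an absolute constant $C_0$ with the following property. Let $0<\tau\le1/2$, and suppose $\ket\psi$ has fidelity at least $\tau$ with some stabilizer state. Then, with $\poly(n,1/\tau,\log(1/\delta))$ time and copies of $\ket\psi$, one can find with probability at least $1-\delta$ a stabilizer state whose fidelity with $\ket\psi$ is at least $\tau^{C_0}$.
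\end{theorem}

The simplification is in Theorem~\ref{thm:weak}. We maintain a single set $A$ of Pauli labels that is correlated with a subspace, and replace it either by $A\cap(A+z)$ or by its popular sums. Counting shows that these two moves preserve the correlation on average. If one of them changes the size of $A$ substantially, strict concavity turns this into a gain for one of the two. Otherwise $A$ has large additive energy, and PFR says that it was already much closer to a subspace than we had assumed. This is Lemma~\ref{lem:step}. It needs no entropy and nothing from the proof of PFR.

Several of the surrounding ideas are borrowed. The proof of Theorem~\ref{thm:extent} is the averaging argument of \cite[Lemma~3.4]{SL26} with a cruder constant. The two moves are set versions of the sums and fibers of~\cite{GGMT25}, and the use of conservation with concavity is modeled on channel polarization~\cite{Ari09}. Choosing moves at random for a doubly logarithmic number of rounds, and making samples uniform by a random walk, are ideas of~\cite{ADGG26}. Ridge regression was used for boosting in~\cite{AD26b}. We also use dependent random choice~\cite{Gow98}, Bogolyubov's large spectrum argument (see~\cite{TV06}), and a purity estimate familiar from tolerant stabilizer testing~\cite{AD25,BvDH25}.

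\section{Proof of main result}\label{sec:proof}
\subsection{Preliminaries}

\paragraph{Notation.}
Logarithms are binary and $N=2^n$. The operators in $\{I,X,Y,Z\}^{\otimes n}$ are written $W_x$ for $x\in\F_2^{2n}$. Thus $W_xW_y$ equals $W_{x+y}$ up to a phase, and $W_xW_y=(-1)^{[x,y]}W_yW_x$ for the symplectic form $[\cdot,\cdot]$. The symplectic complement $U^\perp$ of a subspace $U$ has size $N^2/|U|$. If $G_\phi$ is the signed stabilizer group of $\ket\phi\in\Stab$, then
\begin{equation}\label{eq:projector}
\op{\phi}{\phi}=\Exp_{P\in G_\phi}P .
\end{equation}
Stabilizer states are specified by Clifford circuits preparing them. Their inner products, including phases, can be computed in polynomial time~\cite{BBC19}. We allow arbitrary one- and two-qubit gates; compiling them into a fixed gate set has polylogarithmic overhead.

\paragraph{Stabilizer extent.}
The extent $\xi(v)$ is the minimum of $\sum_i|c_i|$ over all decompositions $v=\sum_ic_i\ket{\phi_i}$ with $\ket{\phi_i}\in\Stab$. It is a norm.

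\begin{fact}\label{fact:pauli}
If $P$ is a Hermitian Pauli and $\ket\phi\in\Stab$, then $(I-P)\ket\phi$ is a multiple, possibly zero, of a stabilizer state.
\end{fact}
\begin{proof}
This is clear if $P$ or $-P$ is in $G_\phi$. Otherwise some $g\in G_\phi$ anticommutes with $P$. Then $(I-P)\ket\phi=(g-P)\ket\phi$, and $(g-P)/\sqrt2$ is a Clifford unitary.
\end{proof}

\paragraph{Bell difference sampling.}
For a state $\ket\psi$, put $a(x)=\bra\psi W_x\ket\psi$ and $p(x)=a(x)^2/N$. Then $p$ is a probability distribution with $\sum_yp(y)(-1)^{[x,y]}=a(x)^2$, and Bell measurements on four copies of $\ket\psi$ give a sample from the convolution $q=p*p$~\cite{GNW21}. For a subspace $U$ and any $w$, the Fourier identity gives $p(U+w)=\Exp_{x\in U^\perp}(-1)^{[x,w]}a(x)^2$. Consequently
\begin{equation}\label{eq:duality}
p(U+w)\le p(U)=\frac{|U|}{N}\,p(U^\perp),\qquad\text{and hence}\qquad p(U)^2\le q(U)\le p(U).
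\end{equation}

\paragraph{Distance to a coset.}
For a nonempty set $A\subseteq\F_2^{2n}$, let $r_A(z)=|A\cap(A+z)|$, which is the number of ordered pairs in $A$ with sum $z$. The additive energy of $A$ is $E(A)=\sum_zr_A(z)^2$. If $C$ is a coset of a subspace and meets $A$, the \emph{defects} of the pair $(A,C)$ are
\[
h=\log\frac{|A|}{|A\cap C|},\qquad e=\log\frac{|C|}{|A\cap C|}.
\]
Let $\Phi(A)$ be the minimum of $\sqrt h+\sqrt e$ over all such $C$. The following existence theorem is the only deep result we quote.

\begin{theorem}[PFR, energy form]\label{thm:pfr}
There is an absolute constant $C_1\ge 1$ such that, for $K\ge2$, every nonempty $A$ with $E(A)\ge|A|^3/K$ has $\Phi(A)^2\le C_1\log K$.
\end{theorem}

This is the usual combination of two published theorems. The Balog--Szemer\'edi--Gowers theorem \cite[Section~2.5]{TV06} gives $A'\subseteq A$ with $|A'|\ge|A|/K'$ and $|A'+A'|\le K'|A'|$, where $K'=K^{O(1)}$. By \cite[Theorem~1.2]{GGMT25}, $A'$ is covered by at most $2(K')^{12}$ cosets of a subspace of size at most $|A'|$. One of these cosets has both defects $O(\log K)$.

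\subsection{Upper bound on stabilizer extent}

\begin{proof}[Proof of Theorem~\ref{thm:extent}]
We use induction on $k$, the case $k=0$ being $v=0$. Let $v=\sum_{i=1}^kc_i\ket{\phi_i}$. By \eqref{eq:projector},
\[
v=\ip{\phi_1}{v}\ket{\phi_1}+\Exp_{P\in G_{\phi_1}}(I-P)v .
\]
Each $I-P$ annihilates $\ket{\phi_1}$, so $(I-P)v$ has rank at most $k-1$ by Fact~\ref{fact:pauli}. Its norm is at most $2\|v\|$. Therefore $\xi(v)\le\|v\|+2(2^{k-1}-1)\|v\|=(2^k-1)\|v\|$.
\end{proof}

\subsection{Moving a set closer to a coset}

An \emph{access} to a set is either a membership test or an independent uniform sample.

\begin{lemma}\label{lem:step}
There are absolute constants $c\in(0,1/2]$ and $D_0\ge1$ with the following property. Given $D\ge D_0$ and $2^{O(D)}$ uniform samples from a set $A$ with $\Phi(A)\le\sqrt D$, one can specify a set $A'$ that, with probability at least $2^{-O(D)}$, satisfies:
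\begin{enumerate}[$(i)$]
\item $\Phi(A')\le(1-c)\sqrt D$;
\item $|A'|\ge2^{-O(D)}|A|$, and $A'$ is covered by $2^{O(D)}$ translates of $A$;
\item an access to $A'$ can be simulated by an expected $2^{O(D)}$ accesses to $A$ and arithmetic operations.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an integer $d\in[0,D+1]$ uniformly. Let $z$ be the sum of two samples from $A$, and let $x_1,\dots,x_M$ be $M=\lceil2^{D+7}\rceil$ further samples. Put
\[
f(y)=\frac1M\bigl|\{j:y+x_j\in A\}\bigr|,\qquad
A_1=A\cap(A+z),\qquad
A_2=\{y:f(y)\ge2^{-d-2}\}.
\]
The output $A'$ is one of $A,A_1,A_2$, chosen uniformly.

Let $\eta=1/(4C_1)$, and take $D_0$ large in terms of $\eta$. If $E(A)\ge2^{-\eta D}|A|^3$, then Theorem~\ref{thm:pfr} gives $\Phi(A)\le\sqrt D/2$, and $A'=A$ works. So assume $E(A)<2^{-\eta D}|A|^3$. Let $C$, a coset of a subspace $H$, attain $\Phi(A)$ with defects $h,e$, and put $B=A\cap C$. Note that $h+e\le D$.

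\emph{Good choices.}
The function $r_B$ is supported on $H$, is at most $r_A$, and sums to $|B|^2$. The points $y$ with $r_A(y)\le2^{-D-1}|A|$ contribute at most $2^{-D-1}|A||H|\le|B|^2/2$ to this sum. So for at least one value of $d$, which we suppose was chosen,
\[
Z=\bigl\{y\in H:2^{-d-1}|A|<r_A(y)\le2^{-d}|A|\bigr\}
\qquad\text{satisfies}\qquad
\sum_{y\in Z}r_B(y)\ge\frac{|B|^2}{2(D+2)}.
\]
The points of $Z$ where $r_B$ is at least half its average over $Z$ carry at least half of this sum. Since $\Pr[z=y]=r_A(y)/|A|^2\ge r_B(y)/|A|^2$, with probability at least $2^{-O(D)}$ we have
\begin{equation}\label{eq:goodz}
z\in Z,\qquad r_B(z)\,|Z|\ge\frac{|B|^2}{4(D+2)}.
\end{equation}
Next, $f(y)$ is an average of $M$ independent bits of mean $r_A(y)/|A|$. By Chebyshev's inequality, each $y\in Z$ lies outside $A_2$ with probability at most $2^{d+3}/M\le1/8$. Also $\Exp\sum_yf(y)^2\le|A|/M+E(A)/|A|^2\le2^{1-\eta D}|A|$. Applying Markov's inequality twice, with probability at least $1/2$ we have
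\begin{equation}\label{eq:goodx}
|A_2\cap Z|\ge|Z|/2,\qquad\sum_yf(y)^2\le2^{3-\eta D}|A|.
\end{equation}
Assume the independent events \eqref{eq:goodz} and \eqref{eq:goodx}. We show that one of $A_1,A_2$ satisfies $(i)$ and that both satisfy $(ii)$ and $(iii)$.

\emph{Proof of $(i)$.}
We have $|A_1|\le2^{-d}|A|$ and $|A_1\cap C|=r_B(z)$. Bounding $|A_2|$ first through $\sum_yf(y)=|A|$ and then through $\sum_yf(y)^2$, we obtain
\begin{equation}\label{eq:three}
|A_1||A_2|\le4|A|^2,\qquad
|A_1|^2|A_2|\le2^{7-\eta D}|A|^3,\qquad
|A_1\cap C|\,|A_2\cap H|\ge\frac{|B|^2}{8(D+2)}.
\end{equation}
Let $h_1,e_1$ be the defects of $(A_1,C)$, and $h_2,e_2$ those of $(A_2,H)$. Put $\ell=\frac12\log(32(D+2))$, $\bar h=h+\ell$ and $\bar e=e+\ell$. The first and third inequalities in \eqref{eq:three} say that the defects barely grow on average:
\begin{equation}\label{eq:conserve}
h_1+h_2\le2\bar h,\qquad e_1+e_2\le2\bar e .
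\end{equation}
The second inequality forces them to move. Indeed, if $A_i$ is the smaller of the two sets, then
\[
(h_i-\bar h)-(e_i-\bar e)=\log\frac{|A_i|}{|A|}\le\frac{7-\eta D}{3},
\]
so $|h_i-\bar h|$ or $|e_i-\bar e|$ is at least $\eta D/7$. For $0<\alpha\le2D$ and $0\le \beta\le4D$,
\[
\sqrt \beta=\sqrt \alpha+\frac{\beta-\alpha}{2\sqrt \alpha}-\frac{(\beta-\alpha)^2}{2\sqrt \alpha\,(\sqrt \alpha+\sqrt \beta)^2}
\le\sqrt \alpha+\frac{\beta-\alpha}{2\sqrt \alpha}-\frac{(\beta-\alpha)^2}{33D^{3/2}}.
\]
Sum this over $(\alpha,\beta)=(\bar h,h_1),(\bar h,h_2),(\bar e,e_1),(\bar e,e_2)$. The linear terms have nonpositive sum by \eqref{eq:conserve}, so
\[
\Phi(A_1)+\Phi(A_2)\le2\sqrt D+4\sqrt\ell-\frac{\eta^2}{33\cdot49}\sqrt D\le2(1-c)\sqrt D
\]
for a small enough $c$ and a large enough $D_0$.

\emph{Proof of $(ii)$ and $(iii)$.}
We have $|A_1|>2^{-d-1}|A|$ and $|A_2|\ge|Z|/2\ge|B|/(4(D+2))$, while $A_1\subseteq A$ and $A_2\subseteq\bigcup_j(A+x_j)$. This gives $(ii)$. Membership in either set takes at most $M$ tests in $A$. To sample from $A_1$, sample from $A$ until the result lies in $A_1$. To sample from $A_2$, add a random $x_j$ to a sample from $A$, which gives $y$ with probability $f(y)/|A|$. If $y\in A_2$, accept it with probability $2^{-d-2}/f(y)$, and repeat until a point is accepted. Both samplers are exactly uniform, and by $(ii)$ each trial succeeds with probability at least $2^{-O(D)}$.
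\end{proof}

\subsection{Finding a correlated stabilizer state}

Here $\alpha\lesssim\beta$ means $\alpha\le\tau^{-O(1)}\beta$, with an absolute constant in the exponent, and $\alpha\approx\beta$ means $\alpha\lesssim\beta\lesssim\alpha$. Since $\tau\le1/2$, this notation absorbs constant factors.

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
It suffices to describe a trial that takes time $\poly(n/\tau)$ and, with probability $1/\poly(n/\tau)$, outputs a stabilizer state of fidelity $\gtrsim1$. We can then repeat the trial, estimate the fidelity of each output by measuring copies of $\ket\psi$, and keep the best.

\emph{Step 1: the Paulis with large expectation.}
We have $\Exp_{y\sim q}(-1)^{[x,y]}=a(x)^4$. By Hoeffding's inequality and a union bound, one list of $O(n/\tau^8)$ samples from $q$ estimates all these numbers to within $\tau^4/64$, with probability at least $1/2$. Assume that it does, and let $S$ be the set of $x$ whose estimate is at least $\tau^4/32$. Membership in $S$ is an efficient classical test, and
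\[
\{x:|a(x)|\ge\tau/2\}\subseteq S\subseteq\{x:|a(x)|\ge\tau/4\}.
\]
Since $\sum_xa(x)^2=N$, we have $|S|\lesssim N$. Let $L$ be the subspace of size $N$ that labels the stabilizer group of the promised state. By \eqref{eq:projector}, $\Exp_{x\in L}|a(x)|\ge\tau$, so $|S\cap L|\ge\tau N/2$.

We need two lower bounds on sampling probabilities. For any $B\subseteq S$,
\[
|B|^2\lesssim\Bigl(\sum_{x\in B}|a(x)|\Bigr)^2\le\Bigl\|\sum_{x\in B}\operatorname{sgn}(a(x))W_x\ket\psi\Bigr\|^2\le\sum_{x,y\in B}|a(x+y)|.
\]
Cauchy--Schwarz gives $\sum_{x,y\in B}a(x+y)^2\gtrsim|B|^2$, and therefore
\begin{equation}\label{eq:q}
q(B)\ge\sum_{x,y\in B}p(y)\,p(x+y)\gtrsim(|B|/N)^2.
\end{equation}
Now let $\nu=q*q$. Given $z$ with $r_S(z)>0$, apply \eqref{eq:q} to $B=\{x\in S\cap(S+z):q(x)\le q(x+z)\}$, which has at least $r_S(z)/2$ elements. This gives
\begin{equation}\label{eq:nu}
\nu(z)\ge\sum_{x\in B}q(x)^2\ge\frac{q(B)^2}{|B|}\gtrsim\frac1N\Bigl(\frac{r_S(z)}N\Bigr)^3.
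\end{equation}

\emph{Step 2: a set that we can sample almost uniformly.}
Draw $z\sim\nu$ and put $A=S\cap(S+z)$. Let $\theta>0$ be a small parameter, to be fixed at the end. No implied constant depends on it. Call a pair $(x,y)\in S^2$ \emph{bad} if $r_S(x+y)<\theta N$. We claim that, with probability $\gtrsim1$,
\begin{equation}\label{eq:start}
|A\cap L|\approx|A|\approx N,\qquad\text{and the fraction of bad pairs in $A^2$ is}\ \lesssim\theta.
\end{equation}
Indeed, $r_{S\cap L}$ is supported on $L$, is at most $N$, and sums to $|S\cap L|^2\gtrsim N^2$. So there are $\gtrsim N$ points $z\in L$ with $|A\cap L|=r_{S\cap L}(z)\gtrsim N$, and each has $\nu(z)\gtrsim1/N$ by \eqref{eq:nu}. A fixed bad pair $(x,y)$ lies in $A^2$ for only $r_S(x+y)<\theta N$ values of $z$. Hence the number of bad pairs in $A^2$, summed over $z$, is at most $\theta N|S|^2\lesssim\theta N^3$. By Markov's inequality, at least half of the points $z$ just found satisfy \eqref{eq:start}. Assume that $z$ is one of them.

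Consider the walk on $A$ that, from $x$, draws $w\sim\nu$ and moves to $x+w$ if this point is in $A$, and otherwise stays at $x$. Its transition matrix $T$ is the Gram matrix $\nu(x+y)=\sum_wq(x+w)q(y+w)$ plus a nonnegative diagonal matrix. So $T$ is symmetric and stochastic, with spectrum in $[0,1]$. Start the walk from $q$ conditioned on $A$, and let $g_t=T^tg_0$ be its density with respect to the uniform distribution after $t$ steps. Since $q\le1/N$ pointwise and $q(A)\gtrsim1$ by \eqref{eq:q}, we have $\|g_t\|_\infty\le\|g_0\|_\infty\lesssim1$. As $\lambda^{2t}(1-\lambda)\le1/t$ on $[0,1]$,
\[
\frac{|A|}2\Exp_{x,y\in A}\nu(x+y)\bigl(g_t(x)-g_t(y)\bigr)^2=\Exp_{x\in A}g_t(x)\,\bigl((I-T)g_t\bigr)(x)\lesssim\frac1t .
\]
By \eqref{eq:nu}, every pair that is not bad has $|A|\nu(x+y)\gtrsim\theta^3$. Treating the bad pairs separately,
\[
2\Exp_{x\in A}\bigl(g_t(x)-1\bigr)^2=\Exp_{x,y\in A}\bigl(g_t(x)-g_t(y)\bigr)^2\lesssim\theta+\frac1{\theta^3t}.
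\]
Take $t=\lceil\theta^{-4}\rceil$, and find the starting point by drawing from $q$ at most $t$ times, which fails with probability $\lesssim\theta$. We can thus sample from $A$ in time $\poly(n,1/\tau,1/\theta)$, within total variation distance $\lesssim\sqrt\theta$ of uniform. In Steps 3 and 4 we suppose that these samples are exactly uniform.

\emph{Step 3: a subspace $V$ with $|V|\lesssim N$ and $p(V)\gtrsim1$.}
By \eqref{eq:start}, $\Phi(A)\le\sqrt D$ for a known $D=O(\log(1/\tau))$. Apply Lemma~\ref{lem:step} repeatedly, replacing $D$ by $(1-c)^2D$ each time, until $D<D_0$. The successive values of $D$ sum to $O(\log(1/\tau))$, so the product of all the factors $2^{O(D)}$ is $\lesssim1$. Thus all the applications succeed with probability $\gtrsim1$. In that case the final set $A^*$ has $\Phi(A^*)^2\le D_0$ and $|A^*|\gtrsim N$, it is covered by $\lesssim1$ translates of $S$, and an access to it costs an expected $\lesssim1$ accesses to $A$.

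Let $B$ be the intersection of $A^*$ with a coset attaining $\Phi(A^*)$, and let $H$ be the underlying subspace. Then $|B|\ge2^{-D_0}\max(|A^*|,|H|)$, so $|B|\approx|H|\approx N$. Some translate of $S$ contains $\gtrsim N$ points of $B$. Hence some coset of $H$ contains $\gtrsim N$ points of $S$ and has $p$-mass $\gtrsim1$. By \eqref{eq:duality}, $p(H^\perp)\gtrsim1$, and so $q(H^\perp)\gtrsim1$.

Choose $J=\poly(n/\tau)$ with $J\ge16n/q(H^\perp)$, and $m=O(\log J)$ with $J(3/4)^m\le1/4$. Draw $x_0,\dots,x_m$ from $A^*$ and $y_1,\dots,y_J$ from $q$, and compute
\[
V=\operatorname{span}\bigl\{y_j:[x_0,y_j]=[x_1,y_j]=\dots=[x_m,y_j]\bigr\}.
\]
With probability at least $2^{-D_0(m+1)}=1/\poly(n/\tau)$, all the $x_i$ lie in $B$. Condition on this, so that they are independent and uniform in $B$. Each of the following then holds with probability at least $3/4$.
\begin{enumerate}[(a)]
\item \emph{$V$ is small.} The set $\{y:|\Exp_{x\in B}(-1)^{[x,y]}|\ge1/2\}$ is a union of cosets of $H^\perp$. By Parseval's identity there are at most $4|H|/|B|\le2^{D_0+2}$ of them, so their span $F$ has size $O(|H^\perp|)\lesssim N$. A point outside $F$ passes the test defining $V$ with probability at most $(3/4)^m$. By a union bound, $V\subseteq F$.
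\item \emph{$V$ is heavy.} Every $y_j\in H^\perp$ passes the test. While the span of such samples has $q$-mass below $q(H^\perp)/2$, the next draw enlarges it with probability at least $q(H^\perp)/2$. It can be enlarged at most $2n$ times, so it reaches that mass within an expected $4n/q(H^\perp)\le J/4$ draws. By Markov's inequality and \eqref{eq:duality}, $p(V)\ge q(V)\ge q(H^\perp)/2\gtrsim1$.
\end{enumerate}

\emph{Step 4: from $V$ to a stabilizer state.}
By symplectic Gram--Schmidt and Clifford synthesis~\cite{AG04}, compute a Clifford change of basis after which $V$ consists of the products of an arbitrary Pauli on the first $u$ qubits and a $Z$-type Pauli on the next $v$ qubits. Suppose those $v$ qubits are measured. Let $\sigma_b$ be the unnormalized state left on the first $u$ qubits by the outcome $b$, and let $\mu=\max_b\tr\sigma_b$. By Parseval's identity,
\[
2^{2u+v}=|V|\lesssim N\lesssim\sum_{x\in V}a(x)^2=2^{u+v}\sum_b\tr(\sigma_b^2)\le2^{u+v}\mu .
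\]
Hence $2^u\lesssim1$, and then $2^{v-n}\mu\gtrsim1$. The most likely outcome $b$ has $2^{n-v}$ extensions to all $n$ qubits, so some vector of this stabilizer basis has fidelity $\gtrsim1$ with $\ket\psi$. Measure one copy of $\ket\psi$ in the basis and output the result. It is that vector with probability $\gtrsim1$.

\emph{Running time.}
Given \eqref{eq:start} and exactly uniform samples from $A$, Steps 3 and 4 succeed with probability at least some $\pi=1/\poly(n/\tau)$. Count an access to $A$ as one operation. The expected number of operations until the trial ends, or an application of Lemma~\ref{lem:step} first fails, is $\poly(n/\tau)$. By Markov's inequality, we can abort after $Q=\poly(n/\tau)$ operations, with output $\ket{0^n}$, and lose at most $\pi/2$ in success probability. Neither $\pi$ nor $Q$ depends on $\theta$. Using the walk in place of uniform samples loses a further $\lesssim Q\sqrt\theta$, which is at most $\pi/4$ for a suitable $\theta=1/\poly(n/\tau)$.
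\end{proof}

\subsection{Tomography result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\epsilon_0=\varepsilon/4$, $\tau=(\epsilon_0/2^k)^2$, $\gamma=\epsilon_0^2\tau^{C_0}$ and $\kappa=\lceil2/\gamma\rceil$. We choose stabilizer states $\ket{s_1},\dots,\ket{s_\kappa}$ one at a time. When $t\ge0$ of them have been chosen, define
\[
R_t=\Bigl(I+\sum_{j\le t}\op{s_j}{s_j}\Bigr)^{-1},\qquad
\psi_t=R_t\ket\psi,\qquad
\ell_t=\ip{\psi}{\psi_t}.
\]
Since $0\preceq R_t\preceq I$, we have $\|\psi_t\|^2\le\ell_t\le\|\psi_t\|\le1$. The state $\ket{s_{t+1}}$ is obtained by running Theorem~\ref{thm:weak} on copies of $\psi_t/\|\psi_t\|$.

\emph{Preparing the copies.}
Let $\Gamma_{ij}=\ip{s_i}{s_j}$ and $\Lambda=(I+\Gamma)^{-1}$, so that $|\Lambda_{ij}|\le1$. Writing $\ket{s_i}=U_i\ket{0^n}$,
\[
R_t=I-\sum_{i,j\le t}\Lambda_{ij}\op{s_i}{s_j},\qquad
\op{s_i}{s_j}=\tfrac12U_iU_j^\dagger+\tfrac12U_i\bigl(2\op{0^n}{0^n}-I\bigr)U_j^\dagger .
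\]
So $R_t$ is a known linear combination of efficient unitaries, with coefficients of total modulus at most $1+t^2$. The standard circuit for such a combination~\cite{CW12} turns a copy of $\ket\psi$ into a heralded copy of $\psi_t/\|\psi_t\|$ with probability at least $\|\psi_t\|^2/(1+t^2)^2$. Hence, whenever $\ell_t>\epsilon_0$, a polynomial number of attempts supplies all the required copies with high probability. If these attempts supply too few, set $\ket{s_{t+1}}=\ket{0^n}$.

\emph{Convergence.}
By the Sherman--Morrison formula,
\[
\ell_t-\ell_{t+1}=\frac{|\ip{s_{t+1}}{\psi_t}|^2}{1+\bra{s_{t+1}}R_t\ket{s_{t+1}}}\ge\tfrac12|\ip{s_{t+1}}{\psi_t}|^2,
\]
so $\ell_t$ never increases. If $\ell_t>\epsilon_0$, then Theorem~\ref{thm:extent} gives
\begin{equation}\label{eq:useextent}
\epsilon_0<\ip{\psi}{\psi_t}\le\xi(\psi)\max_{s\in\Stab}|\ip{s}{\psi_t}|\le2^k\max_{s\in\Stab}|\ip{s}{\psi_t}| .
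\end{equation}
Thus $\psi_t/\|\psi_t\|$ meets the promise of Theorem~\ref{thm:weak}, and we obtain $|\ip{s_{t+1}}{\psi_t}|^2\ge\gamma$. Allow each such round failure probability $\delta/(2\kappa)$, and assume that none fails. Each of them lowers $\ell_t$ by at least $\gamma/2$, and $\ell_0=1$. Therefore $\|\psi_\kappa\|^2\le\ell_\kappa\le\epsilon_0$.

\emph{Output.}
With $b_j=\ip{s_j}{\psi}$, we have $\ket\psi-\psi_\kappa=\sum_{i,j\le\kappa}\Lambda_{ij}b_j\ket{s_i}$. The first round gave $|b_1|^2\ge\gamma$, and we may fix the global phase of $\ket\psi$ so that $b_1\ge\sqrt\gamma$. Hadamard tests on the two unitaries making up $\op{s_1}{s_j}$ estimate $b_1b_j$ for every $j$, including $j=1$. So in polynomial time, and with failure probability at most $\delta/2$, we obtain numbers $\hat b_j$ with $|\hat b_j-b_j|\le\sqrt{\epsilon_0}/\kappa^2$. The vector
\[
\hat\psi=\sum_{i,j\le\kappa}\Lambda_{ij}\hat b_j\ket{s_i}
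\]
is within distance $2\sqrt{\epsilon_0}=\sqrt\varepsilon<1$ of $\ket\psi$. Compute its norm from $\Gamma$ and output $\ket\phi=\hat\psi/\|\hat\psi\|$. The squared distance from $\ket\psi$ to the line through $\hat\psi$ is $1-|\ip{\psi}{\phi}|^2$, which is therefore at most $\varepsilon$. The output has $\kappa=\poly(2^k/\varepsilon)$ terms, and the total cost is $\poly(n,2^k,1/\varepsilon,\log(1/\delta))$.
\end{proof}

\section{Discussion}\label{sec:discussion}
The rank of $\ket\psi$ enters only through the bound on $\xi(\psi)$ in \eqref{eq:useextent}. The argument therefore also reproves the $\poly(n,\xi,1/\varepsilon,\log(1/\delta))$ tomography theorem for states of extent at most $\xi$~\cite{AD26b,ADGG26}. Inserting the stronger extent bound of~\cite{SL26} recovers their dependence $2^{O(\sqrt{k\log(k+1)})}$ on the rank. The constants in our exponents are very large, and we have not tried to reduce them.

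Like the earlier proofs, this one is not independent of PFR. The theorem is used in one line of Lemma~\ref{lem:step}, to handle sets of large energy, for which neither move need change the size much. It supplies only the existence of a coset, which the algorithm never computes. We do not know whether the promise of low stabilizer rank allows that line to be replaced by a short elementary argument.

\paragraph{AI Disclosure.}
This note was written by Claude, an AI system.

\begin{thebibliography}{GGMT25}
\small
\bibitem[AD25]{AD25} S.~Arunachalam and A.~Dutt. Polynomial-time tolerant testing stabilizer states. In \emph{STOC}, 2025.
\bibitem[AD26a]{AD26a} S.~Arunachalam and A.~Dutt. Learning stabilizer structure of quantum states. In \emph{STOC}, 2026. arXiv:2510.05890.
\bibitem[AD26b]{AD26b} S.~Arunachalam and A.~Dutt. Tomography of quantum states with bounded extent. arXiv:2606.07425, 2026.
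\bibitem[ADGG26]{ADGG26} S.~Arunachalam, A.~Dutt, S.~Grewal, and A.~Gupte. Marton's conjecture in polynomial time. arXiv:2609.20771, 2026.
\bibitem[AG04]{AG04} S.~Aaronson and D.~Gottesman. Improved simulation of stabilizer circuits. \emph{Phys. Rev. A}, 70:052328, 2004.
\bibitem[Ar{\i}09]{Ari09} E.~Ar{\i}kan. Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. \emph{IEEE Trans. Inform. Theory}, 55(7), 2009.
\bibitem[BBC$^+$19]{BBC19} S.~Bravyi, D.~Browne, P.~Calpin, E.~Campbell, D.~Gosset, and M.~Howard. Simulation of quantum circuits by low-rank stabilizer decompositions. \emph{Quantum}, 3:181, 2019.
\bibitem[BvDH25]{BvDH25} Z.~Bao, P.~van Dordrecht, and J.~Helsen. Tolerant testing of stabilizer states with a polynomial gap via a generalized uncertainty relation. In \emph{STOC}, 2025.
\bibitem[CW12]{CW12} A.~M. Childs and N.~Wiebe. Hamiltonian simulation using linear combinations of unitary operations. \emph{Quantum Inf. Comput.}, 12, 2012.
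\bibitem[Dut26]{Dut26} A.~Dutt. A note on tomography of states with low stabilizer rank. arXiv:2610.03658, 2026.
\bibitem[GGMT25]{GGMT25} W.~T. Gowers, B.~Green, F.~Manners, and T.~Tao. On a conjecture of Marton. \emph{Ann. of Math.}, 201(2), 2025. arXiv:2311.05762.
\bibitem[GNW21]{GNW21} D.~Gross, S.~Nezami, and M.~Walter. Schur--Weyl duality for the Clifford group with applications: property testing, a robust Hudson theorem, and de Finetti representations. \emph{Comm. Math. Phys.}, 385, 2021.
\bibitem[Gow98]{Gow98} W.~T. Gowers. A new proof of Szemer\'edi's theorem for arithmetic progressions of length four. \emph{Geom. Funct. Anal.}, 8, 1998.
\bibitem[Mon17]{Mon17} A.~Montanaro. Learning stabilizer states by Bell sampling. arXiv:1707.04012, 2017.
\bibitem[SL26]{SL26} P.~Sinha and B.~Lovitz. Improved bounds on stabilizer extent and Clifford rank. arXiv:2610.06819, 2026.
\bibitem[TV06]{TV06} T.~Tao and V.~Vu. \emph{Additive Combinatorics}. Cambridge University Press, 2006.
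\end{thebibliography}

\end{document}
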